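# From second to arbitrary order in vector optimization: test arcs of bounded multiplicity for semialgebraic cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca characterized the isolated minimizers of second order of a $\mathcal C^{1,1}$ function $f:\mathbb R^m\to\mathbb R^n$ by a multiplier rule for the Dini derivative, tested on rays. We extend this rule to every order $k\ge2$ and turn it into a formula for the growth modulus. The admissible functions include those of class $\mathcal C^{k-1,1}$ and, for $k=2$, the $\ell$-stable ones. The ordering cone is closed, convex and pointed, with nonempty interior. For the sufficient conditions and the formula at orders $k\ge3$ it is also assumed semialgebraic.

At these orders rays have to be replaced by polynomial arcs. If the boundary of the cone lies on hypersurfaces of degree at most $\delta$, arcs of multiplicity at most $c_m(\delta k)^{m-1}$ suffice, and this is optimal up to the constant $c_m$. For a polyhedral cone with $m=2$ and $n\ge2$ the exact bound is $k-1$. For some cones that are not semialgebraic, even all polynomial arcs do not suffice.

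*Key words:* Vector optimization, Dini derivatives, Higher-order optimality conditions, Isolated minimizers, Lagrange multipliers, Semialgebraic cones.

*Math. Subject Classification:* 90C29, 90C46, 49J52, 14P10.

## 1 Introduction

Throughout, $S$ is the Euclidean unit sphere of $\mathbb R^m$, $C\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior, and $C'$ is its positive polar cone. For $f:\mathbb R^m\to\mathbb R^n$ we study the problem
$$f(x)\to\min,\qquad x\in\mathbb R^m,$$
with respect to the order defined by $C$. A point $x^0$ is a *w-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x$ near $x^0$. It is an *isolated minimizer of order $k$* if, for some $c>0$ and all $x$ near $x^0$,
$$\operatorname{dist}(f(x)-f(x^0),-C)\ge c\,\|x-x^0\|^k .$$

The main result of Ginchev, Guerraggio, Rocca [8, Theorem 5] characterizes the isolated minimizers of second order of $\mathcal C^{1,1}$ functions by Lagrange multipliers and Dini derivatives. It was carried over to constrained problems in [9] and to $\ell$-stable functions by Bednařík, Pastor [2, 3]; see also Gutiérrez, Jiménez, Novo [10]. These results concern the second order. Characterizations of arbitrary order are known in terms of Hadamard derivatives of scalar functions (Studniarski [22], Ginchev [7], Ivanov [13]). They require lower limits over all nearby directions, which is what the Dini conditions avoid.

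It is natural to ask what becomes of the Dini multiplier rule at order $k\ge3$. In Section 2 we recall the rule and show that at the third order one already has to look along singular curves. Sections 3 and 4 introduce the admissible functions, the test arcs and a correction term, which depends on $f$ only through its Taylor polynomial of degree $k-1$. Section 5 contains the main result, Theorem 2. Its necessary conditions hold for every cone. Its sufficient conditions, their reversal and the formula for the growth modulus hold for every cone if $k=2$, and for semialgebraic cones if $k\ge3$. The multiplicity of the arcs needed is bounded explicitly, independently of the number $n$ of objectives. In Section 6 we prove that this bound has the right order and that the hypothesis on the cone cannot be omitted. Section 7 compares the results with earlier ones.

## 2 Second-order conditions and the third order

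For $f$ differentiable at $x^0$, let $f''_D(x^0,u)$ be the set of cluster points of $2t^{-2}(f(x^0+tu)-f(x^0)-tf'(x^0)u)$ as $t\to+0$. The result of [8] can be stated as follows.

**Theorem 1** ([8]) *Let $f$ be of class $\mathcal C^{1,1}$ and $\Delta=\{\xi\in C'\mid \|\xi\|=1,\ \xi f'(x^0)=0\}$. If $x^0$ is a w-minimizer, then $\Delta\neq\emptyset$ and*
$$\min_{y\in f''_D(x^0,u)}\ \max_{\xi\in\Delta}\ \langle\xi,y\rangle\ge0\quad\text{for all }u\in S\text{ with }f'(x^0)u\in-C .$$
*The point $x^0$ is an isolated minimizer of second order if and only if $\Delta\ne\emptyset$ and all these inequalities are strict.*

At the third order neither rays nor parabolas are enough.

**Example 1** Let $C=\mathbb R^2_+$, $x^0=0$, $a\ge0$ and
$$f(x)=\big(x_2^2-|x_1|^3,\ -x_2^2+(a+\sin\log|x_1|)\,|x_1|^3\big),$$
extended by continuity to $x_1=0$. This function is of class $\mathcal C^{2,1}$. Suppose $1<a<2$. On an analytic curve leaving the origin with nonzero velocity, either $|x_2|$ is comparable to $\|x\|$ or $x_2=O(x_1^2)$. In both cases $\max(f_1,f_2)\ge c\|x\|^3$ near the origin, for some $c>0$. Yet $x^0$ is not a w-minimizer. Indeed, if $x_1>0$, $\sin\log x_1=-1$ and $x_2^2=\frac a2x_1^3$, then $f_1=f_2=(\frac a2-1)x_1^3<0$.

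**Problem 1** *For each $k$, find a family of curves, as small as possible, on which a rule of the form of Theorem 1 characterizes the isolated minimizers of order $k$.*

## 3 Dini derivatives of higher order

Fix an integer $k\ge2$ and write $F(h)=f(x^0+h)-f(x^0)$.

**Definition 1** *The function $f$ is of class $\mathcal F^k$ at $x^0$ if $F=P+R$, where $P$ is a polynomial map of degree at most $k-1$ with $P(0)=0$, $R(h)=O(\|h\|^k)$, and the quotients $Q_t(v)=k!\,t^{-k}R(tv)$ satisfy*
$$Q_t(v)-Q_t(u)\to0\quad\text{as }(t,v)\to(+0,u),\quad\text{for each }u\in S. \tag{1}$$
*The Dini derivative $f^{(k)}_D(x^0,u)$ is then the set of cluster points of $Q_t(u)$ as $t\to+0$.*

In (1) the vector $v$ ranges over $\mathbb R^m$. The polynomial $P$ is unique, and $A:=P'(0)$ is the Fréchet derivative $f'(x^0)$. The set $f^{(k)}_D(x^0,u)$ is nonempty and compact. For $k=2$ it equals $f''_D(x^0,u)$.

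A scalar function $g$ is *$\ell$-stable* at $x^0$ if its lower Dini derivative satisfies $|g'_D(x,u)-g'_D(x^0,u)|\le L\|x-x^0\|$ for some $L$, all $u\in S$ and all $x$ near $x^0$ [2]. For an $\ell$-stable vector function [3], each $\langle\xi,f\rangle$ with $\xi\in C'$ has this property.

**Lemma 1** *The function $f$ is of class $\mathcal F^k$ at $x^0$ in each of the following cases:*

a) *$f$ is of class $\mathcal C^{k-1,1}$ near $x^0$;*

b) *$F$ is the sum of a polynomial and a term $o(\|h\|^k)$;*

c) *$k=2$, and $f$ is continuous near $x^0$ and $\ell$-stable at $x^0$.*

**Proof** In case b), $R$ is a homogeneous polynomial of degree $k$ plus $o(\|h\|^k)$, and the claim is clear. In the other cases it suffices to show that, near the origin,
$$\|R(h)-R(h')\|\le L\max(\|h\|,\|h'\|)^{k-1}\|h-h'\|.$$
In case a) this follows from Taylor's formula for $f'$, which gives $R'(h)=O(\|h\|^{k-1})$. In case c), each $\langle\xi,f\rangle$ with $\xi\in C'$ is Fréchet differentiable at $x^0$ by [2]. Hence the lower Dini derivatives of $\langle\xi,R\rangle$ at $h$ in unit directions are $O(\|h\|)$. The mean value inequality for Dini derivatives gives the estimate for $\langle\xi,R\rangle$. Finally, $C'$ spans $\mathbb R^n$ because $C$ is pointed. □

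The class $\mathcal F^2$ is strictly wider than the one in c). For instance, it contains $|x_1|^{1/2}|x_2|^{3/2}$ at the origin.

## 4 Scalar characterization and test arcs

Fix $e\in\operatorname{int}C$. The set $\Xi=\{\xi\in C'\mid\langle\xi,e\rangle=1\}$ is a compact convex base of $C'$. We use the standard scalarizing function (see [6] and [8, Section 5])
$$\psi(y)=\max_{\xi\in\Xi}\langle\xi,y\rangle=\min\{z\in\mathbb R\mid ze-y\in C\}.$$
It is sublinear, satisfies $\psi(y+ze)=\psi(y)+z$, and is negative exactly on $-\operatorname{int}C$. Moreover, $\max(\psi(y),0)$ lies between two positive multiples of $\operatorname{dist}(y,-C)$. Define the *growth modulus* and the set of *Lagrange multipliers* by
$$\kappa=\liminf_{h\to0}\frac{k!\,\psi(F(h))}{\|h\|^k}\in[-\infty,+\infty],\qquad \Lambda=\{\xi\in\Xi\mid \xi A=0\}.$$
Then $\kappa\ge0$ at a w-minimizer, and $\kappa>0$ if and only if $x^0$ is an isolated minimizer of order $k$.

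**Definition 2** *An arc of multiplicity $p\ge1$ and direction $u\in S$ is a polynomial map*
$$\gamma(\tau)=\tau^pu+\sum_{i=p+1}^{kp-1}\tau^iw^i,\qquad w^i\in\mathbb R^m .$$
*Put $P_\gamma(\tau)=k!\,\tau^{-kp}P(\gamma(\tau))$. The arc is critical if $\limsup_{\tau\to+0}\psi(P_\gamma(\tau))<+\infty$. For a critical arc and $\xi\in\Xi$ let*
$$\sigma_\gamma(\xi)=\inf_{\varepsilon>0}\ \sup\{\langle\xi',P_\gamma(\tau)\rangle\mid 0<\tau<\varepsilon,\ \xi'\in\Xi,\ \|\xi'-\xi\|<\varepsilon\}.$$

The function $\sigma_\gamma:\Xi\to[-\infty,+\infty)$ is upper semicontinuous and bounded above.

**Lemma 2** a) *For every critical arc and every $y\in\mathbb R^n$,*
$$\max_{\xi\in\Xi}\big(\langle\xi,y\rangle+\sigma_\gamma(\xi)\big)=\limsup_{\tau\to+0}\psi(P_\gamma(\tau)+y).$$

b) *For $k=2$ the arcs of multiplicity one are the rays $\tau u$. Such a ray is critical if and only if $Au\in-C$, and then $\sigma_\gamma=0$ on $\Lambda$.*

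c) *If $C$ is polyhedral and $\gamma$ is critical, then $\sigma_\gamma(\xi)=\lim_{\tau\to+0}\langle\xi,P_\gamma(\tau)\rangle$.*

**Proof** a) The inequality $\le$ follows from the definitions. For the converse, take $\tau_j\to+0$ realizing the upper limit, choose $\xi^j\in\Xi$ attaining $\psi(P_\gamma(\tau_j)+y)$, and pass to a convergent subsequence.

b) Here $P_\gamma(\tau)=2Au/\tau$, so criticality means $\psi(Au)\le0$. In that case $\langle\xi',P_\gamma(\tau)\rangle\le0$ on $\Xi$, with equality on $\Lambda$.

c) Write $P_\gamma(\tau)=P_-(\tau)+c^0+o(1)$, where $P_-$ collects the negative powers of $\tau$. By criticality, at each vertex of the polytope $\Xi$ the function $\langle\cdot,P_-(\tau)\rangle$ either vanishes identically or tends to $-\infty$. So it is nonpositive on $\Xi$ for small $\tau$. If $\xi$ lies in the convex hull of the vertices of the first kind, both sides of the claimed equality are $\langle\xi,c^0\rangle$. Otherwise, in any convex combination of vertices representing a point near $\xi$, the weight of the vertices of the second kind is bounded away from zero. Then both sides are $-\infty$. □

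We will also use the following consequence of the mean value theorem. Uniformly for $w$ in bounded sets,
$$k!\,\tau^{-kp}P\big(\gamma(\tau)+\tau^{kp}w/k!\big)=P_\gamma(\tau)+Aw+o(1)\quad\text{as }\tau\to+0. \tag{2}$$

## 5 The vector problem

### 5.1 Optimality conditions with Lagrange multipliers

A semialgebraic cone has *degree at most $\delta$* if its boundary is covered by the zero sets of finitely many nonzero polynomials of degree at most $\delta$. Every semialgebraic cone has finite degree. One may take $\delta=1$ for polyhedral cones, $\delta=2$ for products of Lorentz cones, and $\delta=q$ for the positive semidefinite $q\times q$ matrices. For a semialgebraic cone of degree at most $\delta$ put, with $0^0=1$,
$$N_C=\begin{cases}\displaystyle\max_{0\le j\le m-1}\binom{m-1}{j}(k-1)^j(k-2)^{m-1-j}, & C\text{ polyhedral},\\[3mm] \displaystyle m\binom{m-1}{\lfloor (m-1)/2\rfloor}\big(\delta(k-1)\big)^{m-1}, & \text{otherwise}.\end{cases}$$

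For a critical arc $\gamma$ with direction $u$ define
$$\mathcal L(\gamma)=\min_{y\in f^{(k)}_D(x^0,u)}\ \max_{\xi\in\Lambda}\ \big(\langle\xi,y\rangle+\sigma_\gamma(\xi)\big),$$
where $\max\emptyset=-\infty$. The minimum is attained, since the inner maximum is Lipschitz in $y$ or identically $-\infty$. The nonsmooth part $R$ of $f$ enters only through its values on the ray with direction $u$. The other coefficients of the arc are substituted only into the polynomial $P$.

**Theorem 2** *Let $k\ge2$ and let $f$ be of class $\mathcal F^k$ at $x^0$.*

(Necessary Conditions) *If $x^0$ is a w-minimizer, then*

$\mathbb N'$: $\quad\Lambda\ne\emptyset$,

$\mathbb N^k$: $\quad\mathcal L(\gamma)\ge0$ *for every critical arc $\gamma$.*

(Sufficient Conditions) *Suppose that either $k=2$ and $N=1$, or $C$ is semialgebraic and $N=N_C$. Then $x^0$ is an isolated minimizer of order $k$ if and only if*

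$\mathbb S^k_N$: $\quad\mathcal L(\gamma)>0$ *for every critical arc $\gamma$ of multiplicity at most $N$.*

(Growth Modulus) *Under the same supposition,*
$$\kappa=\inf\{\mathcal L(\gamma)\mid\gamma\text{ is a critical arc of multiplicity at most }N\}, \tag{3}$$
*where $\inf\emptyset=+\infty$. The infimum is attained if $\kappa$ is finite.*

**Proof of the Necessary Conditions.** At a w-minimizer, $\psi(Aw)=\lim_{t\to+0}\psi(F(tw))/t\ge0$ for all $w$. The minimax theorem gives
$$0\le\min_{\|w\|\le1}\max_{\xi\in\Xi}\langle\xi,Aw\rangle=-\min_{\xi\in\Xi}\|\xi A\|,$$
which proves $\mathbb N'$. Condition $\mathbb N^k$ follows from the next inequality, which we prove for every cone and without assuming that $x^0$ is a minimizer:
$$\kappa\le\mathcal L(\gamma)\quad\text{for every critical arc }\gamma. \tag{4}$$

We may assume $\kappa>-\infty$. Let $\gamma$ have multiplicity $p$ and direction $u$. Let $y=\lim Q_{t_j}(u)$ with $t_j\to+0$, and put $\tau_j=t_j^{1/p}$. Fix $r>0$. For $\|w\|\le r$ the points $h^j=\gamma(\tau_j)+t_j^kw/k!$ satisfy $h^j/t_j\to u$ uniformly in $w$. By (1) and (2),
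$$k!\,t_j^{-k}F(h^j)=P_\gamma(\tau_j)+y+Aw+o(1)$$
uniformly in $w$. The definition of $\kappa$ and the minimax theorem now give
$$\kappa\le\liminf_j\min_{\|w\|\le r}\psi(P_\gamma(\tau_j)+y+Aw)=\liminf_j\max_{\xi\in\Xi}\big(\langle\xi,P_\gamma(\tau_j)+y\rangle-r\|\xi A\|\big).$$
If $\xi^r$ is a cluster point of the maximizers on the right, then
$$\kappa\le\langle\xi^r,y\rangle+\sigma_\gamma(\xi^r)-r\|\xi^rA\| .$$
Since $\sigma_\gamma$ is bounded above, $r\|\xi^rA\|$ stays bounded as $r\to\infty$. So a cluster point $\xi$ of $\xi^r$ belongs to $\Lambda$. Upper semicontinuity gives $\kappa\le\langle\xi,y\rangle+\sigma_\gamma(\xi)$. As $y\in f_D^{(k)}(x^0,u)$ was arbitrary, (4) follows. □

### 5.2 Selection of an arc and the sufficient conditions

We use the following standard facts [4]. Sets defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ is given for small $t$ by a convergent Puiseux series. In particular it has eventually constant sign and a limit in $[-\infty,+\infty]$, and if positive it exceeds a power of $t$.

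We also use the multihomogeneous Bézout theorem [19]. Consider $n_1+\dots+n_r$ equations on the product $\mathbb P^{n_1}\times\dots\times\mathbb P^{n_r}$ of complex projective spaces, the $i$-th of multidegree $(d_{i1},\dots,d_{ir})$. The number of their isolated solutions is at most the coefficient of $z_1^{n_1}\cdots z_r^{n_r}$ in $\prod_i(d_{i1}z_1+\dots+d_{ir}z_r)$.

**Lemma 3** *Let $C$ be semialgebraic of degree at most $\delta$, and put $s=m-1$, $d=k-1$. For $t>0$ and $v\in\mathbb R^s$ let $Y(t,v)\in\mathbb R^n$ be polynomial in $t,1/t,v$, of degree at most $d$ in $v$. Put $G(t,v)=\max(\psi(Y(t,v)),0)$. Suppose that $G(t_j,v^j)\to0$ for some sequence $(t_j,v^j)\to(+0,0)$. Then there are a positive integer $p\le N_C$ and a real analytic germ $\hat v(\tau)$ with $\hat v(0)=0$ such that*
$$G(\tau^p,\hat v(\tau))\to0\quad\text{as }\tau\to+0 .$$

**Proof** The semialgebraic function $t\mapsto\min_v\max(G(t,v),\|v\|)$ has a limit at $+0$, and by hypothesis this limit is $0$. So there is a semialgebraic curve $\bar v(t)\to0$ with $G(t,\bar v(t))\to0$. If $s=0$ we take $p=1$. Let $s\ge1$.

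**1⁰. Reduction to finitely many ratios.** We construct $\eta>0$ and a finite list of pairs $(E_i,B_i)$ of polynomials in $t,1/t,v$, of degree at most $\delta d$ in $v$, with two properties:

(i) along $\bar v(t)$ we have $B_i>0$ for small $t$ and $\limsup_{t\to+0} E_i/B_i\le0$, for all $i$;

(ii) along any curve $v(t)$ which has the properties in (i) and on which $G\le\eta$, we have $G\to0$.

If $C$ is polyhedral, take $\eta=1$ and the pairs $(\langle\xi,Y\rangle,1)$, where $\xi$ runs over the vertices of $\Xi$.

In general, let $h_1,\dots,h_q$ be nonzero polynomials of degree at most $\delta$ whose zero sets cover the boundary of $C$. Since $G$ is comparable to $\operatorname{dist}(Y,-C)$, neither the hypothesis nor the conclusion of the lemma depends on $e$. We may therefore assume that the leading form of each $h_\mu$ is nonzero at $e$. Write
$$h_\mu(ze-Y(t,v))=\sum_l c_{\mu l}(t,v)\,z^l .$$
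The coefficients have degree at most $\delta d$ in $v$, and the leading one is a nonzero constant. If $G(t,v)>0$, then $Ge-Y$ lies on the boundary of $C$, so $z=G(t,v)$ is a root of one of these $q$ polynomials.

For each $\mu$ let $b_\mu$ be a coefficient $c_{\mu l}$ of largest modulus along $\bar v(t)$ for all small $t$. Changing the sign of $h_\mu$ if necessary, we have $b_\mu>0$ there. Along $\bar v(t)$ the ratios $c_{\mu l}/b_\mu$ have finite limits $\bar c_{\mu l}$, one of which is $1$. Choose $\eta>0$ so that none of the nonzero polynomials $\sum_l\bar c_{\mu l}z^l$ has a root in $(0,\eta]$. Take the pairs
$$\big(\pm(c_{\mu l}-\bar c_{\mu l}b_\mu),\ b_\mu\big).$$
Property (i) is clear. Along a curve as in (ii) we have $c_{\mu l}/b_\mu\to\bar c_{\mu l}$. A positive cluster value of $G$ would then be a root in $(0,\eta]$ of one of the limit polynomials. This proves (ii).

In both cases we add to the list the pairs $(\pm v_l,1)$ for $1\le l\le s$, and then all pairs $(0,B_i)$. This preserves (i) and (ii). Introduce a real variable $\rho$ and put $H_i(t,v,\rho)=\rho B_i-E_i$. Because of the added pairs,
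$$H_i>0\text{ for all }i\quad\Longrightarrow\quad |v_l|<\rho,\ \ B_i>0,\ \ E_i/B_i<\rho\ \text{ for all }l,i. \tag{5}$$
Let $\bar\rho(t)=t+\max_i (E_i/B_i)(t,\bar v(t))$. Then $\bar\rho(t)\to0$, and all $H_i$ are positive along $(\bar v(t),\bar\rho(t))$. Hence there is an integer $M$ such that $H_i(t,\bar v(t),\bar\rho(t))\ge2t^M$ for all $i$ and all small $t$.

**2⁰. A generic perturbation.** Put $\tilde H_i=H_i-t^Ma_i(v)$, where the $a_i$ are affine functions still to be chosen. For $t>0$ and a set $I$ of $j+1$ indices, $0\le j\le s$, consider the system
$$\tilde H_i(t,v,\rho)=0\quad(i\in I),\qquad \sum_{i\in I}\lambda_i\nabla_v\tilde H_i(t,v,\rho)=0 \tag{6}$$
in the unknowns $(v,\rho,\lambda)\in\mathbb C^s\times\mathbb C\times\mathbb P^j$.

For fixed $(t,v,\rho,\lambda)$, system (6) consists of $j+1+s$ affine equations in the $(j+1)(s+1)$ coefficients of the $a_i$, $i\in I$. They are independent: the last $s$ determine the linear part of one $a_i$ with $\lambda_i\ne0$, and the first $j+1$ then determine the constant terms. The space of unknowns also has dimension $j+1+s$. So for fixed $t$ the variety of pairs (complex coefficients, solution) has the same dimension as the coefficient space. By the theorem on the dimension of fibres, (6) has finitely many solutions unless the coefficients lie in a proper algebraic subset. The real points of that subset form a null set.

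The set of real $t$ and real coefficients for which (6) has infinitely many solutions is semialgebraic, hence measurable. By Fubini's theorem we can fix real $a_i$ such that $0<a_i<2$ on $[-1,1]^s$ and, for almost every $t>0$, all the systems (6) have finitely many solutions.

**3⁰. An extremal curve.** For small $t$ the compact set
$$X_t=\{(v,\rho)\in[-1,1]^{s+1}\mid G(t,v)\le\eta,\ \tilde H_i(t,v,\rho)\ge0\text{ for all }i\}$$
contains $(\bar v(t),\bar\rho(t))$. Select semialgebraically a point $(v(t),\rho(t))$ minimizing $\rho$ on $X_t$. All $H_i$ are positive on $X_t$, and $\rho(t)\le\bar\rho(t)$. Therefore (5) and (ii) give
$$\rho(t)\to0,\qquad v(t)\to0,\qquad G(t,v(t))\to0. \tag{7}$$
Thus for small $t$ only constraints $\tilde H_i\ge0$ can be active.

The gradients $\nabla_v\tilde H_i$ of the active constraints form a linearly dependent family, in particular a nonempty one. Otherwise there is a vector $w$ whose scalar product with each of them is $1$. For small $\varepsilon>0$, a short step in the direction $(w,-\varepsilon)$ would then stay in $X_t$ and decrease $\rho$.

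A minimal dependent subfamily has at most $s+1$ members. So $(v(t),\rho(t))$ solves (6) for some $I$ and some $\lambda$. By semialgebraicity, one set $I$ serves for all small $t$.

**4⁰. Counting conjugates.** Write $(v(t),\rho(t))=\zeta(t^{1/p})$, where $\zeta$ is a convergent real power series, $\zeta(0)=0$, and $p$ is minimal. Let $\hat v$ consist of the first $s$ components of $\zeta$. By (7) it remains to bound $p$.

Solvability of (6) in $\lambda$ is expressed by the equations $\tilde H_i=0$, $i\in I$, and the vanishing of all minors of order $j+1$ of the matrix of gradients. These identities hold at $(\tau^p,\zeta(\tau))$ for small $\tau>0$, hence for small complex $\tau\neq0$. So for every $\omega$ with $\omega^p=1$ the point $\zeta(\omega\tau)$ yields a solution of (6) with $t=\tau^p$.

The $p$ series $\zeta(\omega\tau)$ are distinct. Otherwise $\zeta$ would be a series in $\tau^{p'}$ for a divisor $p'>1$ of $p$, contrary to minimality. They therefore take distinct values for all small $\tau>0$. Choose such a $\tau$ for which (6) has finitely many solutions. Then (6) has at least $p$ isolated solutions.

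Homogenize (6) on $\mathbb P^s\times\mathbb P^1\times\mathbb P^j$. It has $j+1$ equations of multidegree at most $(\delta d,1,0)$ and $s$ equations of multidegree at most $(\delta d,1,1)$. The Bézout theorem gives
$$p\le\binom sj(s+1)(\delta d)^s .$$
If $C$ is polyhedral, all $B_i$ equal $1$ and $\rho$ can be eliminated. There remain $j$ equations of bidegree at most $(d,0)$ and $s$ equations of bidegree at most $(d-1,1)$ on $\mathbb P^s\times\mathbb P^j$. Hence
$$p\le\binom sj d^{\,j}(d-1)^{s-j}.$$
In both cases $p\le N_C$. □

**Proof of the Sufficient Conditions and of formula (3).** We prove the following claim.

$(*)$ *For every real $c\ge\kappa$ there is a critical arc $\gamma$ of multiplicity at most $N$ with $\mathcal L(\gamma)\le c$.*

Choose $h^j\to0$ realizing the lower limit $\kappa$, with $h^j/\|h^j\|\to u\in S$. For large $j$ write $h^j=t_j(u+v^j)$ with $t_j>0$ and $v^j\perp u$. Then $v^j\to0$ and $t_j/\|h^j\|\to1$. Passing to a subsequence, we may assume $Q_{t_j}(u)\to y\in f_D^{(k)}(x^0,u)$. By (1) also $Q_{t_j}(u+v^j)\to y$, and therefore
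$$\psi\big(k!\,t_j^{-k}P(t_j(u+v^j))+y\big)\to\kappa\le c. \tag{8}$$

Let first $k=2$ and $N=1$. The argument of $\psi$ in (8) is $2A(u+v^j)/t_j+y$. Multiplying by $t_j$ and passing to the limit, we get $\psi(Au)\le0$. So the ray $\gamma(\tau)=\tau u$ is critical. Pairing the same argument with $\xi\in\Lambda$ gives $\langle\xi,y\rangle\le c$. By Lemma 2 b), $\mathcal L(\gamma)\le c$.

Let now $C$ be semialgebraic. Identify $u^\perp$ with $\mathbb R^{m-1}$. By (8), Lemma 3 applies to
$$Y(t,v)=k!\,t^{-k}P(t(u+v))+y-ce$$
and provides $p\le N_C$ and $\hat v$. Expand
$$\tau^p(u+\hat v(\tau))=\gamma(\tau)+\tau^{kp}(w+o(1))/k!\,,$$
where $\gamma$ is an arc of multiplicity $p$ and direction $u$. By (2) and the conclusion of Lemma 3,
$$\limsup_{\tau\to+0}\psi(P_\gamma(\tau)+Aw+y)\le c .$$
Thus $\gamma$ is critical. Lemma 2 a) gives $\langle\xi,y\rangle+\sigma_\gamma(\xi)\le c$ for all $\xi\in\Lambda$, because $\xi A=0$. This proves $(*)$.

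Together with (4), claim $(*)$ gives formula (3). The choice $c=\kappa$ shows that a finite infimum is attained. If $x^0$ is not an isolated minimizer of order $k$, then $\kappa\le0$, and the choice $c=0$ shows that $\mathbb S^k_N$ fails.

**Reversal of the Sufficient Conditions.** If $x^0$ is an isolated minimizer of order $k$, then $\kappa>0$, and (4) gives $\mathbb S^k_N$. □

### 5.3 Consequences and examples

By Lemmas 1 and 2 b), the case $k=2$ of Theorem 2 gives the next statement. The different normalizations in $\Delta$ and $\Lambda$ do not affect the signs.

**Corollary 1** *Theorem 1 holds for all functions of class $\mathcal F^2$ at $x^0$, with no semialgebraicity assumption on $C$.*

We return to Example 1, with $k=3$ and $e=(1,1)$. Here $N_C=2$, $P(h)=(h_2^2,-h_2^2)$ and $\Lambda=\Xi$. An arc is critical exactly when $b=\lim\gamma_2(\tau)^2/\tau^{3p}$ is finite, and then $u=(\pm1,0)$. For $p=1$ necessarily $b=0$, while for $p=2$ every $b\ge0$ occurs. We find
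$$\sigma_\gamma(\xi)=6b(\xi_1-\xi_2),\qquad f_D^{(3)}(0,u)=\{6(-1,a+\theta)\mid|\theta|\le1\},$$
so $\mathcal L(\gamma)=6\max(b-1,\ a-1-b)$. Formula (3) gives $\kappa=3(a-2)$. Thus the origin is an isolated minimizer of third order exactly when $a>2$.

The next example shows that Lemma 2 c) does not extend to curved cones, so the variation of $\xi'$ in Definition 2 is needed.

**Example 2** Let $C$ be the cone of positive semidefinite $2\times2$ matrices and $e$ the identity, so that $\psi$ is the largest eigenvalue. Take $m=1$, $k=3$, $x^0=0$ and
$$f(x)=\begin{pmatrix}x&x^2\\x^2&0\end{pmatrix}.$$
As $\tau\to+0$ we have $\psi(f(\tau))\sim\tau$ and $\psi(f(-\tau))\sim\tau^3$. Hence $\kappa=6$ and the ray $\gamma(\tau)=-\tau$ is critical. The only multiplier is $\xi=\operatorname{diag}(0,1)$, and $\langle\xi,f\rangle\equiv0$. Nevertheless $\sigma_\gamma(\xi)=6$, by (4) and Lemma 2 a).

Cone constraints can be treated in the same way. Let $K$ be a second pointed closed convex cone with nonempty interior, and let $x^0\in\Omega=\{x\mid g(x)\in-K\}$. Define $\kappa$, the critical arcs and $\mathcal L$ as above, for the cone $C\times K$ and the map
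$$F(h)=\big(f(x^0+h)-f(x^0),\ g(x^0+h)\big).$$
Its polynomial part $P$ now has the constant term $(0,g(x^0))$.

**Corollary 2** *Let $f,g$ be of class $\mathcal F^k$ at $x^0$, let $C,K$ be semialgebraic, and put $N=N_{C\times K}$. If $x^0$ is a w-minimizer of $f$ on $\Omega$, then $\mathbb N^k$ holds. If $\mathbb S^k_N$ holds, then $x^0$ is an isolated minimizer of order $k$ of $f$ on $\Omega$. The converse of the last assertion holds provided that $\operatorname{dist}(x,\Omega)\le L\operatorname{dist}(g(x),-K)$ for some $L$ and all $x$ near $x^0$.*

**Proof** The proofs of (4) and of the semialgebraic case of $(*)$ do not use $P(0)=0$. So $\kappa\ge0$ implies $\mathbb N^k$, and $\kappa>0$ is equivalent to $\mathbb S^k_N$. The scalarizing function of $C\times K$ is the maximum of those of the two factors. This gives the first two assertions.

Suppose that the error bound holds and $\kappa\le0$. There are $h^j\to0$, with convergent directions, such that $\operatorname{dist}(F(h^j),-(C\times K))=o(\|h^j\|^k)$. Hence there are points $x^0+\tilde h^j\in\Omega$ with $\tilde h^j-h^j=o(\|h^j\|^k)$. By (1), $F(\tilde h^j)-F(h^j)=o(\|h^j\|^k)$. So $x^0$ is not an isolated minimizer of order $k$ on $\Omega$. □

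## 6 Sharpness of the conditions

Let $\nu(m,k,C)$ be the least $N\ge1$ such that, for all $f$ of class $\mathcal F^k$ at $x^0$, condition $\mathbb S^k_N$ implies that $x^0$ is an isolated minimizer of order $k$. Put $\nu=\infty$ if there is no such $N$. Theorem 2 gives $\nu=1$ for $k=2$, and $\nu\le N_C$ for semialgebraic cones.

**Theorem 3** *Let $m\ge2$ and $k\ge3$.*

a) *For every ordering cone $C\subset\mathbb R^n$,*
$$\nu(m,k,C)\ge\max\big\{(k-1)^{\min(m,n)-1},\ (\lfloor k/2\rfloor-1)^{m-1}\big\}.$$

b) *For every integer $\delta\ge2$ there is a semialgebraic ordering cone $C\subset\mathbb R^{4(m-1)}$ of degree at most $\delta$ with*
$$\nu(m,k,C)\ge\big(\delta\lfloor(k-1)/2\rfloor\big)^{m-1}.$$

c) *There are an ordering cone $C\subset\mathbb R^{4(m-1)}$ and a polynomial map $f$ such that $\mathbb S^k_N$ holds at the origin for every $N$, although the origin is not a w-minimizer.*

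**Proof** All examples have $x^0=0$ and $f=g-x_1^{2k}e$, where $g$ is a polynomial map with $g(0)=0$ and $g'(0)=0$. Then $\Lambda=\Xi$ and the Dini derivatives are singletons. By Lemma 2 a), for a critical arc of multiplicity $p$,
$$\mathcal L(\gamma)=\limsup_{\tau\to+0} k!\,\tau^{-kp}\psi(f(\gamma(\tau))).$$
So a critical arc with $\mathcal L(\gamma)\le0$ must satisfy
$$\operatorname{dist}(g(\gamma(\tau)),-C)=o(\tau^{kp}). \tag{9}$$

Write $v_0=x_1$ and $v_i=x_{i+1}/x_1$ for $i\ge1$. For a real $\beta\ge2$ and an integer $r$ with $2\le r\le m$, the map $g$ will have two properties:

(A) $g\in-C$ on the curve given by $x_1=t\in(0,1)$, $v_i=t^{1/\beta^i}$ for $1\le i<r$, and $x_i=0$ for $i>r$;

(B) along every arc satisfying (9), the direction has $u_1\ne0$, and $|v_i|^\beta=|v_{i-1}|+o(\tau^p)$ for $1\le i<r$.

By (A) the origin is not a w-minimizer of $f$. Along an arc as in (B), the $v_i$ are analytic at $\tau=0$ and $v_0$ vanishes to order $p$. By induction $v_i$ vanishes to order $p/\beta^i$ for $i<r$, and these orders must be integers. If $\beta$ is an integer, $\beta^{r-1}$ divides $p$, whence $\nu\ge\beta^{r-1}$. If $\beta$ is irrational, no arc satisfies (9).

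a) For an integer $\beta\ge2$ consider the polynomials $q_i=x_1^\beta(v_i^\beta-v_{i-1})$, that is,
$$q_1=x_2^\beta-x_1^{\beta+1},\qquad q_i=x_{i+1}^\beta-x_1^{\beta-1}x_i\quad(2\le i<r).$$
They vanish on the curve in (A). Suppose that along an arc
$$q_i=o(\tau^{(\beta+1)p})\quad(1\le i<r),\qquad u_i=0\quad(i>r). \tag{10}$$
If $u_1=0$, the coefficient of $\tau^{\beta p}$ in $q_i$ is $u_{i+1}^\beta$. This forces $u=0$, which is impossible. So $u_1\ne0$, and division by $x_1^\beta$ gives the relations in (B). It remains to choose $g$ so that (9) implies (10).

For the first bound we may assume $n\ge2$. Take $\beta=k-1$ and $r=\min(m,n)$. Since $C$ is pointed, some hyperplane through the origin meets $-C$ only at $0$. Choose linearly independent vectors $z^1,\dots,z^{r-1}$ in it and put
$$g=\sum_{i<r}q_iz^i+\Big(\sum_{i>r}x_i^2\Big)e .$$
Then $\psi(g)\ge c\max_i|q_i|+\sum_{i>r}x_i^2$ for some $c>0$, so (9) implies (10).

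For the second bound we may assume $k\ge6$. Take $\beta=\lfloor k/2\rfloor-1$, $r=m$ and $g=(\sum_iq_i^2)\,e$. Now (9) gives $q_i=o(\tau^{kp/2})$, and (10) follows.

b), c) For a real $\alpha\ge2$ let
$$K_\alpha=\{(a,b,c)\mid 0\le a\le1,\ \ b\le1,\ \ a^\alpha\le c\le a^\alpha+\alpha^2(b-a^2)\}.$$
This set is compact with nonempty interior. It is convex, since $a^\alpha$ is convex and $a^\alpha-\alpha^2a^2$ is concave on $[0,1]$. Let $C_\alpha\subset\mathbb R^4$ be the cone generated by $\{1\}\times K_\alpha$, and let $C$ be the product of $m-1$ copies of $C_\alpha$. For integer $\alpha$, homogenizing the inequalities shows that $C$ is semialgebraic of degree at most $\alpha$.

Put $l=\lfloor(k-1)/2\rfloor$, $\beta=\alpha l$ and $r=m$. Let $g$ have the polynomial blocks
$$g_i=-x_1^{2l}\,(1,\ v_i^l,\ v_i^{2l},\ v_{i-1}),\qquad1\le i<m .$$
Property (A) holds because $(a,a^2,a^\alpha)\in K_\alpha$ for $0\le a\le1$.

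Let an arc satisfy (9). Then $\operatorname{dist}(-g_i,C_\alpha)=o(\tau^{(2l+1)p})$ along it. On $C_\alpha$ the third coordinate does not exceed the first. So $u_{i+1}^{2l}\le u_1^{2l}$ for all $i$, and $u_1\ne0$. Dividing by $x_1^{2l}$ and using the boundedness of $K_\alpha$, we find points of $K_\alpha$ of the form
$$(a,b,c)=(v_i^l,\ v_i^{2l},\ v_{i-1})+o(\tau^p).$$
For them $b-a^2=o(\tau^p)$. Hence $c=a^\alpha+o(\tau^p)$, which gives (B). The choice $\alpha=\delta$ proves b), and an irrational $\alpha$ proves c). □

Combining Theorems 2 and 3, we obtain the following answer to Problem 1.

**Corollary 3** *Let $m\ge2$ and $k\ge3$.*

a) *For each fixed $m$ and each fixed semialgebraic cone, $\nu(m,k,C)$ lies between two positive multiples of $k^{m-1}$.*

b) *The largest value of $\nu(m,k,C)$ over all $n$ and all semialgebraic cones of degree at most $\delta$ lies between two positive multiples of $(\delta k)^{m-1}$, with constants depending only on $m$.*

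c) *For a polyhedral cone, $\nu(2,k,C)=k-1$ if $n\ge2$, and $\nu(3,3,C)=4$ if $n\ge3$.*

We do not determine the exact value of $\nu$ in general.

**Remark 1** Condition (1) cannot be replaced by smoothness of class $\mathcal C^{k-1,\alpha}$ with $\alpha<1$. Let $C=\mathbb R_+$, $e=1$, and let $\chi$ be a smooth function supported in $(1,3)$ with $\chi(2)=2$. In polar coordinates near the origin of $\mathbb R^2$, with $|\theta|\le\pi$, put
$$f=r^k\big(1-\chi(\theta\log(1/r))\big).$$
Its derivatives of order $i\le k$ are $O(r^{k-i}\log^i(1/r))$, so $f\in\mathcal C^{k-1,\alpha}$ for every $\alpha<1$. We have $P=0$ and $R=O(r^k)$, and on each ray $f=r^k$ near the origin. Thus $\mathcal L(\gamma)=k!$ for every arc. However, $f=-r^k$ on the curve $\theta=2/\log(1/r)$.

## 7 Comparison results

For $k=2$, Corollary 1 contains Theorem 5 of [8] and its $\ell$-stable version [2, 3]. At this order the gain consists of the wider class and formula (3). Property (1) is the consequence of smoothness on which the earlier proofs rest; compare [8, Lemma 2] and Ivanov [12, Lemma 2]. The main new content of Theorems 2 and 3 is the case $k\ge3$. By Theorem 3 a) and c), two features of Theorem 1 are lost at every higher order: the sufficiency of rays when $m,n\ge2$, and the freedom to choose an arbitrary cone.

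The Hadamard type characterizations [7, 13, 22] hold for arbitrary functions, and in this respect they are more general than Theorem 2. For the vector problem they are applied to $\psi\circ F$, which is usually nonsmooth even for smooth $f$, and they involve all sequences tangent to a given direction. Theorem 2 needs the remainder of $f$ only on rays, and its Taylor polynomial only on arcs with at most $m(k-1)N$ real coefficients.

Higher-order conditions for $\mathcal C^{k-1,1}$ data in terms of subdifferentials are given by Luc [18] and He, Zhang [11]. Subdifferentials can lose information that Dini derivatives retain, as [8, Example 3] shows at the second order. For smooth scalar problems, Cartis, Gould, Toint [5] derive higher-order necessary conditions along polynomial paths, and Penot [21] works with higher-order tangent sets. Theorem 3 quantifies how singular polynomial paths must be allowed to be before our conditions become sufficient. Testing a maximum of Lagrangians on almost feasible variations goes back to Levitin, Milyutin, Osmolovskii [17]. The term $\sigma_\gamma$ plays the role of the envelope term of Kawasaki [15].

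Finite-dimensional spaces of test arcs were used by Jelonek, Kurdyka [14] to reach asymptotic critical values of polynomials. Basu, Roy [1] improved their degree bounds in a general quantitative curve selection lemma. The exponents in [1] are at least the number of variables, which in Lemma 3 would be $m+1$. The optimal exponent $m-1$ is reached by keeping $t$ as a parameter and by step 1⁰, which makes the tolerance $\rho$ enter linearly. Perturbing the constraints and counting critical points is a standard method, and counts of the kind in step 4⁰ appear in Kollár [16] and Nie, Ranestad [20]. The chain $q_i$ in Theorem 3 adapts the classical examples for Łojasiewicz exponents; see [16].
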